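# Optimal Tracking When the Drift Is Bounded by the Gradient

Claude

*Autonomous unpublished manuscript*

Abstract— **Kosaty, Vakhitov, Granichin and Yuchi analyzed the tracking of a drifting minimum point when the loss changes between time instants by at most $a\|\nabla f_n(x)\|+b$. We ask what the smallest achievable error is in this model. For smooth strongly convex losses we determine the dimension-free answer up to an absolute constant, jointly in $a$, $b$, the noise level and the condition number. The drift turns out to act as additional measurement noise, even when gradients are exact. The optimal error is attained by a Fast Gradient method with one modified weight. The lower bound holds for every algorithm, including randomized ones.**

## I. INTRODUCTION

For a fixed smooth strongly convex function with condition number $\kappa$, Nesterov's Fast Gradient replaces the factor $\kappa$ in the complexity of gradient descent by $\sqrt\kappa$ [2]. In non-stationary optimization the function changes after every measurement. How much of the gain survives depends on which changes are allowed.

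The most common model bounds the step of the minimum point by a constant $\Delta$. Gradient descent then tracks within a distance of order $\kappa\Delta$ [4]; see [3] for earlier bounds. With noise of variance $\sigma^2$ and strong convexity constant $\mu$, Stochastic Gradient Descent (SGD) has mean squared error of order $\kappa^2\Delta^2+(\Delta\sigma^2/\mu^2)^{2/3}$ [5]. A lower bound of order $\sqrt\kappa\Delta$ on the distance is proved in [4], and is matched there by a method that may query past functions. Penalties for momentum under drift are studied in [6]. Another model bounds the change of the function values, as in the regret analysis of [7] and the work [8] on accelerated tracking without strong convexity.

The Stochastic Fast Gradient for Tracking (SFGT) was analyzed in [1] under a different condition, which lets the function change more where it is steeper. This covers both translations and bounded deformations. An upper bound on the error is given in [1]. To our knowledge, the optimal error in this model has not been studied.

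In this paper we find its order. The upper bound combines a lemma on the motion of sublevel sets with Nesterov's argument. The idea of accelerating only partly, to limit the accumulation of errors, is due to Devolder, Glineur and Nesterov [9]. The lower bound is the harder part, because the loss must keep hiding its minimum while hardly changing wherever its gradient is small. We start from the maximum of coordinates [10], smoothed as in [11], [12], and give it a moving center, like the star graphs used for time-varying networks in [13].

Section II states the problem and the algorithm. Section III gives the two bounds, and Section IV compares them with earlier ones. The proofs follow the conclusions.

## II. PROBLEM AND ALGORITHM FORMULATION

Let $f_0,f_1,\ldots$ be a deterministic sequence of functions on $\mathbb R^q$ or $\ell^2$, with minimum points $\theta_n$. At time $n$ an algorithm uses its earlier measurements, and possibly internal randomness, to choose an estimate $\hat\theta_n$ and a point $x_n$. It then receives
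$$Y_n=\nabla f_n(x_n)+\xi_n .$$
We write $\mathbb E_n$ for the expectation conditional on everything preceding this measurement. The aim is to minimize the worst-case value of $\limsup_n\mathbb E\|\hat\theta_n-\theta_n\|^2$.

**Assumption 1.** Each $f_n$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

**Assumption 2.** For some $a\ge0$, $b>0$, $c\in(0,\infty]$ and all $n,x$,
$$|f_{n+1}(x)-f_n(x)|\le a\|\nabla f_n(x)\|+b,\qquad f_n(\theta_n)=f^*, \tag{1}$$
$$\|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le c. \tag{2}$$

**Assumption 3.** $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|\xi_n\|^2\le\sigma^2$.

**Note 1.** These are the assumptions of [1]. The inequalities displayed there for Assumption 1 compare $x$ only with $\theta_n$, but the proof uses the usual two-point properties, and so do we.

Define
$$d=\min\{a,\sqrt{b/\mu}\},\qquad S_0^2=Lb+\min\{L^2a^2,\ \kappa^2Lb\},\qquad S^2=\sigma^2+S_0^2,$$
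$$T=\min\Big\{\frac{S}{\sqrt{\mu b}},\ \Big(\frac{S}{\mu d}\Big)^{2/3}\Big\}, \tag{3}$$
where the second entry is infinite if $d=0$. Since $S_0^2\ge Lb$ and $S_0\ge Ld$, the two entries are at least $\sqrt\kappa$ and $\kappa^{2/3}$, respectively.

The algorithm is as follows.

1) Choose $\hat\theta_0$ and set $y_0=\hat\theta_0$, $\alpha=1/(2T)$. Set $w=2\kappa\alpha^2$ if $\alpha>1/\kappa$, and $w=0$ otherwise.
2) At iteration $n\ge0$:

   a) Measure $Y_n$ at $x_n=\dfrac{w\,y_n+\alpha(1-\alpha)\hat\theta_n}{w+\alpha(1-\alpha)}$.

   b) Set $y_{n+1}=x_n-Y_n/L$.

   c) Set $\hat\theta_{n+1}=(1-\alpha)\hat\theta_n+\alpha x_n-(\alpha/\mu)Y_n$.

**Note 2.** The weight $w=0$ gives SGD. The weight $w=1-\alpha$ would give the constant-parameter SFGT recursion with $h=1/L$ and $\eta=0$ in the notation of [1]. Our estimate is the sequence called $v_n$ there.

## III. MAIN RESULT

The optimal error has the order of
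$$\Phi=\frac{S^2}{\mu^2T}=\max\Big\{\frac S\mu\sqrt{\frac b\mu},\ \Big(\frac{dS^2}{\mu^2}\Big)^{2/3}\Big\}. \tag{4}$$

**Theorem 1:** Under Assumptions 1–3, in any dimension and for any $c\le\infty$, the algorithm satisfies
$$\mathbb E\|\hat\theta_n-\theta_n\|^2\le4\kappa\Big(1-\frac1{4T}\Big)^n\|\hat\theta_0-\theta_0\|^2+268\,\Phi .$$

**Theorem 2:** There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge3$ and $S_0/3\le c\le\infty$. For every algorithm on $\ell^2$, there are functions and noise satisfying Assumptions 1–3 such that
$$\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2\ge c_0\Phi .$$

**Note 3.** The first entry of (4) is the order of the Kalman filter error for a scalar random walk with step $\sqrt{b/\mu}$. The second is the usual rate for a path of speed $d$. Both are evaluated at noise variance $\sigma^2+S_0^2$ instead of $\sigma^2$. In particular, reducing $\sigma$ below $S_0$ gains only a constant factor.

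**Note 4.** The loss of information persists when $b=0$, although then the minimum point cannot move. If it lies at distance $R$ from the start, halving this distance can require order $\min\{\kappa,\kappa^2a^2/R^2\}$ exact gradients, whenever this number exceeds an absolute constant. Thus $a\ge R/\sqrt\kappa$ already rules out acceleration.

Both theorems and Note 4 are proved in the Appendix.

## IV. COMPARISON OF THE BOUNDS

Condition (1) implies $\|\theta_{n+1}-\theta_n\|\le\Delta=\sqrt{2b/\mu}$, so the gradient descent bounds of [4], [5] apply. The bound (8), (9) of [1] is at least $\sqrt\kappa\,c^2/\mu^2$ for every admissible choice of its parameters. For $\sigma=0$ and $c\ge S_0/3$, this exceeds $\Phi$ by a factor of at least $\kappa/9$.

Table I shows three scenarios. The constants given in [1] for a translated quadratic satisfy $La^2=8b$ and $c\ge S_0/3$, so they belong to the first row.

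TABLE I: Orders of the bounds for $\sigma=0$ and $c=S_0$, in units of $b/\mu$

| Scenario | Bound of [1] | Gradient descent bound [4] | Optimal error | Order of $T$ |
|---|---|---|---|---|
| $La^2\le 8b$ | at least $\kappa^{3/2}$ | $\kappa^2$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| $La^2=\kappa b$ | at least $\kappa^{5/2}$ | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{2/3}$ |
| $La^2\ge\kappa^2b$ | at least $\kappa^{7/2}$ | $\kappa^2$ | $\kappa^2$ | $\kappa$ |

In the last scenario, (4) has the order of the SGD bound of [5] for every $\sigma$, and Theorem 2 shows that no method improves on it.

## V. CONCLUSIONS

We have determined the optimal dimension-free tracking error under condition (1). It is attained by changing one weight of the Fast Gradient method, and the gradient drift condition (2) is not needed. Condition (2) does not improve the order of the error when $c\ge S_0/3$. We do not determine the optimal error for smaller $c$ or in a fixed finite dimension.

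## VI. APPENDIX

We take $f^*=0$. The letter $C$ denotes absolute constants that may change from line to line.

**Lemma 1.** *For every $n$ and $z$ there is $z'$ with $\|z'-z\|\le a$ and $f_{n+1}(z')\le f_n(z)+b$. Consequently, there is a path $z_n$ with $z_0=\theta_0$ and*
$$f_n(z_n)\le b/\alpha,\qquad\|z_{n+1}-z_n\|^2\le2d^2+4\alpha b/\mu .$$

*Proof.* Let $z'$ minimize $f_{n+1}$ on the ball of radius $a$ about $z$, and let $g=\nabla f_{n+1}(z')$. Optimality gives $\langle g,z-z'\rangle=a\|g\|$. By strong convexity there is $y$ with $\nabla f_n(y)=g$. Convexity and (1) give
$$f_{n+1}(z')\le f_{n+1}(y)+\langle g,z'-y\rangle\le f_n(y)+\langle g,z-y\rangle+b\le f_n(z)+b .$$

If $d=a$, put $z_{n+1}=(1-\alpha)z_n'+\alpha\theta_{n+1}$. By induction, $f_n(z_n)\le(1-\alpha)b/\alpha$ and $f_{n+1}(z_n')\le b/\alpha$. Hence $\|z_n'-\theta_{n+1}\|^2\le2b/(\alpha\mu)$, and $\|z_{n+1}-z_n\|\le a+\sqrt{2\alpha b/\mu}$.

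Otherwise take $z_n=\theta_n$. Since $f_{n+1}(\theta_n)\le b$, the squared step is at most $2b/\mu=2d^2$. ∎

**Lemma 2.** *Let $W=w+\alpha$ if $w>0$, and $W=0$ otherwise. Then $V_n=Wf_n(y_n)+\frac\mu2\|\hat\theta_n-z_n\|^2$ satisfies*
$$\mathbb E_nV_{n+1}\le(1-\alpha/2)V_n+65\alpha^2S^2/\mu .$$

*Proof.* Put $g=\nabla f_n(x_n)$. Expanding step c) and using convexity of the squared norm,
$$\begin{aligned}\tfrac\mu2\mathbb E_n\|\hat\theta_{n+1}-z_n\|^2\le{}&(1-\alpha)\tfrac\mu2\|\hat\theta_n-z_n\|^2+\alpha\big[\tfrac\mu2\|x_n-z_n\|^2-\langle g,x_n-z_n\rangle\big]\\&-\alpha(1-\alpha)\langle g,\hat\theta_n-x_n\rangle+\tfrac{\alpha^2}{2\mu}(\|g\|^2+\sigma^2).\end{aligned}$$
The bracket is at most $f_n(z_n)-f_n(x_n)$. Step a) gives $\alpha(1-\alpha)(\hat\theta_n-x_n)=w(x_n-y_n)$. By convexity and Lemma 1, the right side is therefore at most
$$(1-\alpha)\tfrac\mu2\|\hat\theta_n-z_n\|^2+wf_n(y_n)+b-(w+\alpha)f_n(x_n)+\tfrac{\alpha^2}{2\mu}(\|g\|^2+\sigma^2). \tag{5}$$
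We claim that
$$\mathbb E_n\big[Wf_{n+1}(y_{n+1})+\tfrac\mu2\|\hat\theta_{n+1}-z_n\|^2\big]\le(1-\alpha)V_n+b+16\alpha^2S^2/\mu. \tag{6}$$
If $w=0$, this follows from (5), $f_n(x_n)\ge\|g\|^2/(2L)$ and $\alpha\le1/\kappa$.

Let $w>0$. Then $S^2=\sigma^2+Lb+L^2a^2$, since otherwise $S^2\ge\kappa^3\mu b$ and $T\ge\kappa$. Smoothness gives
$$\mathbb E_nf_n(y_{n+1})\le f_n(x_n)-\frac{\|g\|^2-\sigma^2}{2L},\qquad\mathbb E_n\|\nabla f_n(y_{n+1})\|\le2\|g\|+\sigma .$$
By (1) and Young's inequality,
$$\mathbb E_nf_{n+1}(y_{n+1})\le f_n(x_n)-\frac{\|g\|^2}{4L}+\frac{5S^2}L .$$
Multiply this by $W$ and add it to (5). We have $2\kappa\alpha^2\le W\le3\kappa\alpha^2\le1$, so the coefficient of $\|g\|^2$ is nonpositive and $w\le(1-\alpha)W$. This proves (6).

By (3), $b\le4\alpha^2S^2/\mu$ and $d^2\le8\alpha^3S^2/\mu^2$. Thus $\|z_{n+1}-z_n\|^2\le32\alpha^3S^2/\mu^2$. The lemma follows from (6), $\alpha\le1/2$ and
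$$\|\hat\theta_{n+1}-z_{n+1}\|^2\le(1+\tfrac\alpha2)\|\hat\theta_{n+1}-z_n\|^2+(1+\tfrac2\alpha)\|z_{n+1}-z_n\|^2.\qquad∎$$

*Proof of Theorem 1.* Lemma 2 gives $\mathbb EV_n\le(1-\alpha/2)^nV_0+130\alpha S^2/\mu$, where $V_0\le L\|\hat\theta_0-\theta_0\|^2$. By Lemma 1 and strong convexity,
$$\|\hat\theta_n-\theta_n\|^2\le\frac{4V_n}\mu+\frac{4b}{\alpha\mu}\le\frac{4V_n}\mu+\frac{16\alpha S^2}{\mu^2}.$$
Substitute $\alpha=1/(2T)$. ∎

For the lower bound we need a smoothed maximum whose center can be moved at a cost proportional to its own gradient.

**Definition.** Let $m(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. Let $\rho_j$, $j\in\mathbb Z$, be proportional to $(1+|j|)^{-2}$, with sum one. For sequences $\zeta$ with $\zeta_j\to-\infty$ as $|j|\to\infty$, set
$$Q(r,u)=\min_{t\ge r}\,[m(t)+m(u-t)],\qquad Z_n=\sum_j\rho_{j-n}e^{Q(\zeta_n,\zeta_j)},\qquad\Lambda_n(\zeta)=\log Z_n .$$

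The minimum is attained at $t=\max\{r,u/2\}$. The function $Q$ is convex and nonnegative. Its derivatives
$$\partial_rQ=m'(t)-m'(u-t),\qquad\partial_uQ=m'(u-t)$$
are nonnegative and Lipschitz. Moreover,
$$Q(r,u)=m(r)\ \text{ if }u\le0,\qquad Q(r,u)=r-\tfrac12+m(u-r)\ \text{ if }r\ge1. \tag{7}$$
In particular, $\Lambda_n$ depends locally on only finitely many coordinates.

**Lemma 3.** *Let $\pi=\nabla\Lambda_n(\zeta)$.*

*(i) $\Lambda_n\ge0$, with equality if all $\zeta_j\le0$. Also $\pi_j\ge0$, $\|\pi\|_1\le1$, and $\pi_j>0$ only if $\zeta_j>0$.*

*(ii) $\Lambda_n$ is convex, and its gradient is $C$-Lipschitz from $\ell^\infty$ to $\ell^1$.*

*(iii) $1-e^{-\Lambda_n}\le\|\pi\|_1\le C\sqrt{\Lambda_n}$.*

*(iv) $|\Lambda_{n+1}(\zeta)-\Lambda_n(\zeta)|\le C\|\pi\|_2$.*

*Proof.* Write $Q_j=Q(\zeta_n,\zeta_j)$, $t_j=\max\{\zeta_n,\zeta_j/2\}$ and
$$p_j=\rho_{j-n}m'(t_j)e^{Q_j}/Z_n .$$
The vector $\pi$ is obtained by splitting each mass $p_j$ between the coordinates $n$ and $j$. The formulas for $Q$ and its derivatives now give (i). Part (ii) holds because $\Lambda_n$ is a log-sum-exp of convex functions with uniformly bounded and Lipschitz derivatives.

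If $t_j\le1$, then $Q_j\le2m(t_j)\le m'(t_j)$. If $t_j\ge1$, then $m'(t_j)=1$. In both cases
$$e^{Q_j}-1\le m'(t_j)e^{Q_j}. \tag{8}$$
Summing with the weights gives the first inequality of (iii). For the second, (ii) gives $0\le\Lambda_n(\zeta-r\mathbf 1)\le\Lambda_n(\zeta)-r\|\pi\|_1+Cr^2$, and we minimize over $r$.

For (iv), the splitting of the masses and the Cauchy–Schwarz inequality give
$$\sum_j\frac{p_j}{1+|j-n|}\le\sum_j\frac{\pi_j}{1+|j-n|}\le C\|\pi\|_2. \tag{9}$$
Since the weights sum to one,
$$Z_{n+1}-Z_n=\sum_j(\rho_{j-n-1}-\rho_{j-n})(e^{Q_j}-1)+\sum_j\rho_{j-n-1}\big(e^{Q(\zeta_{n+1},\zeta_j)}-e^{Q_j}\big).$$
We have $|\rho_{j-1}-\rho_j|\le C\rho_j/(1+|j|)$. By (8) and (9), the first sum is at most $CZ_n\|\pi\|_2$ in absolute value.

If $\partial_rQ(r,u)>0$, then $t=r$ and $u-r<1$, so $Q\le m(r)+1/2$. Hence $0\le\partial_re^{Q}\le\sqrt e\,(e^{m})'(r)$ everywhere. With $\bar r=\max\{\zeta_n,\zeta_{n+1}\}$, integration bounds the absolute value of the second sum by
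$$\sqrt e\,(e^{m(\bar r)}-1)\le\sqrt e\,m'(\bar r)e^{m(\bar r)} .$$
Also $m'(t_{n+1})\ge m'(\bar r)/2$. The inequality $Q(r,u)\ge\max\{m(r),u-1\}$ gives $Q_{n+1}\ge m(\bar r)-1/2$. The last display is therefore at most $CZ_np_{n+1}$, which is at most $CZ_n\|\pi\|_2$ by (9).

Thus $|Z_{n+1}-Z_n|\le CZ_n\|\pi\|_2$. The same argument with $n$ and $n+1$ exchanged gives $Z_n\le CZ_{n+1}$. These two bounds imply (iv). ∎

**Definition.** Fix a smooth cutoff $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $P(x)=\chi(\|x\|/r_0)x$, where the absolute constant $r_0\ge2$ is large enough that $\|P''\|\le1/2$. Let $K\ge2$ bound $\|P\|$ and $\|P'\|$. For $\|\theta\|\le1$, set
$$F(\theta,x)=\|x\|^2-2\langle\theta,P(x)\rangle+\|\theta\|^2 .$$

The Hessian of $F$ in $x$ lies between $I$ and $3I$, and $F=\|x-\theta\|^2$ for $\|x\|\le2$. Since $P(\theta)=\theta$, for $\|\theta'-\theta\|\le1/N$ we have
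$$|F(\theta',x)-F(\theta,x)|\le\frac2N\|P(x)-\theta\|+\frac1{N^2}\le\frac CN\min\{\|x-\theta\|,1\}+\frac1{N^2}. \tag{10}$$

Given a positive integer $N$ and an orthonormal system $(e_j)_{j\in\mathbb Z}$, let $\theta_n$ be the normalization of $\sum_j(2N-|j-n|)_+e_j$. This sum has squared norm $(16N^3+2N)/3$. Hence
$$\|\theta_{n+1}-\theta_n\|\le\frac1N,\qquad\langle e_j,\theta_n\rangle\ge\frac1{\sqrt{6N}}\ \text{ for }|j-n|\le N,\qquad\sum_{j\ge n}\langle e_j,\theta_n\rangle^2\ge\frac12. \tag{11}$$
Put $B=2K+6$, $G=3B\sqrt N$, $\delta=1/(2GN)$ and $\tau=C_1N/\kappa$. The hard functions are
$$\psi_{n,j}(x)=2K+2+2\langle\theta_n,P(x)\rangle-G\langle e_j,x\rangle-\frac{B|j-n|}N,$$
$$f_n(x)=F(\theta_n,x)+\tau\Lambda_n\big(\psi_n(x)/\tau\big). \tag{12}$$

**Lemma 4.** *There are absolute constants $C_0,C_1$ such that the following holds for $C_0\le N\le\kappa/C_0$. The functions (12) satisfy Assumption 1 with $\mu=1$, $L=\kappa$, and have minimum value zero at $\theta_n$. With $\gamma=\|\nabla f_n(x)\|$,*
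$$|f_{n+1}(x)-f_n(x)|\le C\Big[\frac{\sqrt N}\kappa\min\{\gamma,\sqrt N\}+\frac1N\Big], \tag{13}$$
$$|f_{n+1}(x)-f_n(x)|\le C\Big[\Big(\frac{\sqrt N}\kappa+\frac1N+\frac\kappa{N^{5/2}}\Big)\gamma+\frac1{N^2}\Big], \tag{14}$$
*and $\|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le C\sqrt N$.*

*Proof.* Let $\pi=\nabla\Lambda_n(\psi_n(x)/\tau)$. Then
$$\nabla f_n(x)=2x-2(1-\|\pi\|_1)P'(x)^*\theta_n-G\sum_j\pi_je_j, \tag{15}$$
which proves the last assertion.

By Lemma 3(ii), the second derivative of $f_n$ along a line with unit direction $v$ is, almost everywhere,
$$2-2(1-\|\pi\|_1)\langle\theta_n,P''(x)[v,v]\rangle$$
plus a term in $[0,CN/\tau]$. Choose $C_1$ so that $CN/\tau\le\kappa/2$, and then take $C_0\ge\max\{C_1,2K+B\}$. The second derivative then lies in $[1,\kappa]$, and $\tau\le1$.

By (11),
$$\psi_{n,j}(\theta_n)\le2K+4-B=-2\quad\text{for all }j. \tag{16}$$
So $f_n(\theta_n)=0=\min f_n$, and strong convexity gives $\|x-\theta_n\|\le\gamma$.

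We next bound $\pi$. If $\gamma\ge1$, then (15) gives $G\|\pi\|_2\le C\gamma$. If $\gamma<1$, then $x$ lies in the ball of radius $2$ about the origin, where every $\psi_{n,j}$ is affine with gradient $2\theta_n-Ge_j$. By (16) and Lemma 3(i), $\langle\nabla\psi_{n,j},x-\theta_n\rangle\ge2$ whenever $\pi_j>0$. Therefore
$$\gamma^2\ge\langle\nabla f_n(x),x-\theta_n\rangle\ge2\|\pi\|_1, \tag{17}$$
and (15) gives $G\|\pi\|_2\le\gamma+2\|x-\theta_n\|+2\|\pi\|_1\le4\gamma$. In both cases $\|\pi\|_2\le C\min\{\gamma/\sqrt N,1\}$.

Write $f_{n+1}(x)-f_n(x)=\Delta_1+\Delta_2+\Delta_3$, where $\Delta_1$ is the change of $F$ and
$$\Delta_2=\tau\Lambda_{n+1}(\psi_n/\tau)-\tau\Lambda_n(\psi_n/\tau),\qquad\Delta_3=\tau\Lambda_{n+1}(\psi_{n+1}/\tau)-\tau\Lambda_{n+1}(\psi_n/\tau).$$
Inequality (10) bounds $\Delta_1$. Lemma 3(iv) gives
$$|\Delta_2|\le C\frac{\sqrt N}\kappa\min\{\gamma,\sqrt N\}. \tag{18}$$
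Since $\|\psi_{n+1}-\psi_n\|_\infty\le(2K+B)/N\le1$, we also have $|\Delta_3|\le C/N$. This proves (13), and proves (14) for $\gamma\ge1$.

Let $\gamma<1$. By (17) and Lemma 3(iii), $\Lambda_n(\psi_n/\tau)\le\gamma^2$. By (17) and Lemma 3(iv), $\Lambda_{n+1}(\psi_n/\tau)\le C\gamma^2$. Applying Lemma 3(iii) again, the gradient of $\Lambda_{n+1}$ at this point has $\ell^1$ norm at most $C\gamma$. Lemma 3(ii) now yields
$$|\Delta_3|\le\frac{C\gamma}N+\frac C{\tau N^2}\le\frac{C\gamma}N+\frac{C\kappa}{N^3}.$$
Finally, $\Delta_3=0$ unless some $\psi_{n,j}(x)>-1$. In that case (16) forces $\gamma\ge\|x-\theta_n\|\ge1/(G+2)$, so $\kappa/N^3\le C\gamma\kappa/N^{5/2}$. This proves (14). ∎

**Lemma 5.** *In the setting of Lemma 4, with exact gradients, for every algorithm there is a system $(e_j)$ such that $\mathbb E\|\hat\theta_n-\theta_n\|^2\ge1/8$ for all $n$.*

*Proof.* Suppose $|\langle e_j,x\rangle|\le\delta$ for all $j\ge n$. Then $\psi_{n,n}(x)\ge3/2>\tau$, and $\psi_{n,j}(x)-\psi_{n,n}(x)\le(1-B)/N<0$ for $j>n$. Apply the second identity in (7). The terms containing $\theta_n$ cancel, and near $x$ the function $f_n$ differs by a constant from
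$$\tilde f_n(x)=\|x\|^2-G\langle e_n,x\rangle+\tau\log\Big[\sum_{j\ge0}\rho_j+\sum_{j<n}\rho_{j-n}\exp m\Big(\frac{G\langle e_n-e_j,x\rangle-B(n-j)/N}\tau\Big)\Big].$$
This function involves only the vectors $e_j$ with $j\le n$.

Split an orthonormal sequence into two infinite parts, and use the first for $e_j$, $j<0$. Suppose $e_j$ has been chosen for all $j<n$. Run the algorithm against $\nabla\tilde f_0,\ldots,\nabla\tilde f_{n-1}$. This defines random vectors $x_i,\hat\theta_i$ for $i\le n$.

An orthonormal sequence converges weakly to zero. We can therefore choose an unused deterministic vector $e_n$ whose inner products with these $2n+2$ vectors are all at most $2^{-n}\delta$ in absolute value, with probability at least $1-2^{-n-2}$.

With probability at least $1/2$, all these events occur. By induction, the run against $(f_n)$ then coincides with the run against $(\tilde f_n)$. The projection of $\hat\theta_n$ on the closed span of $\{e_j:j\ge n\}$ has norm at most $2\delta$. By (11), $\|\hat\theta_n-\theta_n\|\ge1/\sqrt2-2\delta\ge1/2$. ∎

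The effect of the noise is handled by the standard two-point argument [14].

**Lemma 6.** *Let $N\ge1$ be an integer and $\sigma^2\ge16K^2(N-1)$. For every algorithm there is an instance satisfying Assumptions 1 and 3 with $\mu=1$, $L=3$ and minimum values zero, for which $\limsup_n\mathbb E\|\hat\theta_n-\theta_n\|^2\ge1/4$ and*
$$|f_{n+1}-f_n|\le\frac CN\min\{\|\nabla f_n\|,1\}+\frac1{N^2},\qquad\|\nabla f_{n+1}-\nabla f_n\|\le\frac{2K}N .$$

*Proof.* Use $F(\theta_n,\cdot)$ in the first coordinate and the squared norm in the others. Add Gaussian noise of variance $\sigma^2$ to the first coordinate of the gradient. In successive cycles, let $\theta_n$ move linearly from $0$ to $\pm1$ in $N$ steps and return in $N$ steps. The drift bounds follow from (10) and $\|P'\|\le K$.

Fix the signs of the earlier cycles. Before the estimate at the next peak, only $N-1$ measurements depend on the new sign, and their conditional means differ by at most $4K$. The Kullback–Leibler divergence between the two runs is thus at most $1/2$, and it is zero if $N=1$. By Pinsker's inequality, their total variation distance is at most $1/2$. For one of the signs, the error at the peak is therefore at least $1$ with probability at least $1/4$. Choose that sign and continue. ∎

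*Proof of Theorem 2.* Replace $S$ in (3) and (4) by $\max\{\sigma,S_0\}$. This changes $\Phi$ by at most a factor of two. Put
$$R=\varepsilon\sqrt\Phi=\frac{\varepsilon S}{\mu\sqrt T},$$
where $\varepsilon\le1$ is a small absolute constant, chosen last.

We rescale the functions above to $\mu R^2f_n(x/R)$. This multiplies distances by $R$, and gradients and noise by $\mu R$. Lemmas 5 and 6 then give a limiting error of at least $R^2/8$. It remains to check their hypotheses and Assumption 2. According to which entry attains the minimum in (3), one of the following holds:
$$\text{(I)}\quad\mu R^2/T=\varepsilon^2b;\qquad\qquad\text{(II)}\quad R/T=\varepsilon d\ \text{ and }\ T\ge\kappa^{2/3}.$$

*Case $\sigma\ge S_0$.* Use Lemma 6 with $N=\lceil T\rceil$. It applies because $\sigma^2/(\mu R)^2=T/\varepsilon^2$. The value drift is at most
$$C\frac RT\min\{\|\nabla f_n\|,\mu R\}+\frac{\mu R^2}{T^2}.$$
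Under either (I) or (II), this is at most $C\varepsilon(a\|\nabla f_n\|+b)$. The gradient drift is at most $C\mu R/T\le C\varepsilon\sqrt{\mu b}\le C\varepsilon S_0$.

*Case $\sigma<S_0$ and $\kappa\le\kappa_0$,* where the absolute constant $\kappa_0$ is fixed in the next case. Here $\Phi\le S_0^2/\mu^2\le2\kappa_0^3b/\mu$. Lemma 6 with $N=1$ gives value drift at most $C\varepsilon^2b$ and gradient drift at most $C\varepsilon S_0$.

*Case $\sigma<S_0$ and $\kappa>\kappa_0$.* If $d=a$, then $S_0^2\le2\kappa^2\mu b$. Otherwise $S_0^2\le2\kappa^3\mu^2d^2$. In both cases $\sqrt\kappa\le T\le2\kappa$. For a sufficiently large $\kappa_0\ge8$, the integer $N=\lfloor T/(2C_0)\rfloor$ is therefore comparable to $T$ and satisfies the hypothesis of Lemma 4. Use Lemmas 4 and 5 with zero noise. The gradient drift is at most $C\mu R\sqrt N\le C\varepsilon S_0$.

Under (I), inequality (13) bounds the value drift by
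$$C\varepsilon\Big[\frac{S_0}L\min\{\|\nabla f_n\|,S_0\}+b\Big]\le C\varepsilon(a\|\nabla f_n\|+b),$$
because $S_0^2\le2\max\{L^2a^2,Lb\}$.

Under (II), we have $\kappa^{2/3}\le T\le S_0/\sqrt{\mu b}$. Hence $Lb\le\kappa^{-1/3}S_0^2\le S_0^2/2$, and so $S_0\le\sqrt2La$. Also, both $1/N$ and $\kappa/N^{5/2}$ are at most $C\sqrt N/\kappa$. Inequality (14) bounds the value drift by
$$C\varepsilon\Big[\frac{S_0}L\|\nabla f_n\|+\mu d^2\Big]\le C\varepsilon(a\|\nabla f_n\|+b).$$

In every case, a sufficiently small $\varepsilon$ gives (1) and (2). ∎

*Proof of Note 4.* Freeze $\theta_n$ and $\psi_n$ in (12), taking $f_n=F(\theta_0,\cdot)+\tau\Lambda_n(\psi_0/\tau)$. The proof of Lemma 4 applies with $\Delta_1=\Delta_3=0$. After rescaling, (18) gives (1) with $b=0$ for an admissible $N$ of order $\min\{\kappa,\kappa^2a^2/R^2\}$.

For $n\le N/(4B)$, the proof of Lemma 5 applies with the offsets $B|j|/N$. It uses $\psi_{0,n}(x)\ge5/4>\tau$ and
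$$\sum_{j\ge n}\langle e_j,\theta_0\rangle^2\ge\frac12-\frac{3n}{4N}\ge0.48 .$$
With probability at least $1/2$, the error therefore exceeds $R/2$ at all these times. ∎
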